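# Asynchronous Crash-Tolerant Multi-Agent Optimization in $\mathbb R^d$ Needs Exactly $df+1$ Agents

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

**Abstract.** We consider $n$ agents with convex cost functions on $\mathbb R^d$ in an asynchronous system where up to $f$ agents are faulty. Agents access their costs by gradient evaluations, and their estimates must converge to a common optimum of a weighted sum of the costs. Su and Vaidya argued that all non-faulty agents cannot be given full weight, since a slow agent looks like a crashed one. We ask whether this ambiguity still matters in the limit. The answer depends on the dimension.

For $d=1$, it does not. A bisection algorithm gives full weight to every non-faulty agent under any number of crashes. Under Byzantine faults it matches the synchronous guarantee of Su and Vaidya, and weights $f$ more agents than they conjectured for asynchronous systems.

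For $d\ge2$, one possible crash rules out full weights, and the weakest failure detector that restores them is the eventually perfect one.

For every $d$, a positive lower bound on the weights of $\gamma$ agents can be guaranteed under crashes if and only if $\gamma\le n-df$. In particular, the agents can converge to an optimum of *some* convex combination of their costs if and only if $n>df$. The impossibility results also hold for randomized algorithms, and for agents that know their own costs completely but send finite messages.

## 1 System Model and Problem Formulation

The agents $\mathcal V=\{1,\dots,n\}$ communicate over a complete asynchronous network. Messages between non-faulty agents arrive after arbitrary finite delays, and may contain real numbers. We write $\mathcal F$ for the faulty agents and $\mathcal N$ for the others, where $|\mathcal F|\le f$ and $1\le f<n$. Faults are crashes unless stated otherwise.

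Agent $i$ has an *admissible* cost $h_i:\mathbb R^d\to\mathbb R$. Following [1], this means that $h_i$ is convex and differentiable, its set of minimizers is non-empty and compact, and $\nabla h_i$ is bounded by $L$ and $L$-Lipschitz. By scaling, we take $L=2$. An admissible function tends to infinity with $\|x\|$, so

$$\langle\nabla h_i(x),x\rangle\ \ge\ h_i(x)-h_i(0)\ >\ 0\qquad\text{for all large }\|x\|.\tag{1}$$

In its $t$-th iteration, agent $i$ receives messages, evaluates $h_i$ and $\nabla h_i$ at one point, sends messages, and sets an estimate $x_i[t]$. Non-faulty agents perform infinitely many iterations.

For a compact set $W$ of non-negative, non-zero weight vectors, let

$$Y(W)=\bigcup_{w\in W}\arg\min\sum_i w_ih_i=\Big\{x:\ \sum_i w_i\nabla h_i(x)=0\text{ for some }w\in W\Big\}.$$

By (1), $Y(W)$ is compact. Figure 1 states the two problems of Su and Vaidya [1] in terms of their weight sets.

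| Problem 1 | Problem 2, with $\beta>0$ and integer $\gamma\ge1$ |
|---|---|
| $w_i=1$ for $i\in\mathcal N$ | $w_i\ge0$ and $\sum_i w_i=1$ |
| $0\le w_i\le1$ for $i\in\mathcal F$ | $w_i\ge\beta$ for at least $\gamma$ agents |

*Figure 1. The weight sets $W$. As in [1, Theorems 4 and 5], Byzantine agents must have weight zero in Problem 2, while crashed agents may carry weight.*

An algorithm *solves* a problem if, in every execution, the estimates of all non-faulty agents converge to one point of $Y(W)$. It *weakly solves* the problem if $Dist(x_i[t],Y(W))\to0$ for each $i\in\mathcal N$. With $\gamma=1$ and $\beta=1/n$, Problem 2 asks only for an optimum of some convex combination, that is, for a weakly Pareto optimal point.

The closing section of [1] makes three statements about asynchronous systems, all for $d=1$. It argues informally that Problem 1 is unsolvable. It states that Problem 2 is solvable under crashes with $\gamma=n-f$ and $\beta=1/n$. It conjectures that $\gamma=|\mathcal N|-2f$ is achievable under Byzantine faults.

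The first argument applies to algorithms that must stop. In the limit, however, a slow agent reveals its whole cost, and a crashed agent leaves only finitely many evaluations. The question is what those evaluations can certify. Our results are as follows.

- (Theorem 1) For $d=1$, Problem 1 is solvable for every $f<n$.
- (Theorem 2) For $d=1$, Byzantine faults and $n>3f$, Problem 2 is solvable with $\gamma=|\mathcal N|-f$ and $\beta=\frac1{2(|\mathcal N|-f)}$.
- (Theorems 3 and 4) For every $d$, Problem 2 is solvable for some $\beta>0$ if and only if $\gamma\le n-df$. In that case $\beta=\frac1{\gamma+d}$ is achievable. No $\beta$ above $1/\gamma$ is feasible.
- (Theorems 5 and 6) For $d\ge2$, Problem 1 is not even weakly solvable. The weakest failure detector for solving it is the eventually perfect detector $\Diamond\mathcal P$.

Section 2 reviews earlier work. Sections 3 and 4 give the algorithms for scalar and vector arguments. Section 5 proves the lower bounds, and Section 6 discusses their scope.

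## 2 Related Work

Problem 2 originates in [2], which shows that $\gamma$ cannot exceed $|\mathcal N|-f$ under Byzantine faults, even with synchrony. The value of $\gamma$ in Theorem 2 is therefore optimal. Problem 1 and the trimmed midpoint used in Theorem 2 come from [1]. Directed networks are treated in [3]. These works concern scalar arguments.

Later asynchronous methods take one of two approaches. Liu, Gupta and Vaidya [4] discard the slowest agents, and their error depends on the redundancy among the costs. Methods that keep stale gradients [5, 6] reach the exact optimum, provided that every agent keeps responding. For announced departures, Kuruzov and Murzina [7] replace a departed cost by a quadratic. They also prove that a single gradient snapshot leaves a bias relative to the optimum of the full sum. Our lower bounds allow the crashed agents' weights to be chosen freely, and cover all algorithms in the model. We know of no earlier determination of when Problems 1 and 2 are asynchronously solvable.

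Consensus with revisable outputs was studied by Angluin, Fischer and Jiang [8]. When an input fits in one message, relaying inputs gives asymptotic consensus for every $f<n$ [9]. We use the same relaying, but a cost function is never transmitted completely. The known threshold $n>(d+2)f$ for asynchronous vector agreement [10, 11] arises because faulty agents may hold incorrect inputs. In our crash model, all inputs are correct.

The closest relative of Lemma 4 is Karasev's topological central point theorem [12]. It says that, for a continuous map from a simplex with $df+1$ vertices to a $(d-1)$-dimensional metric space, the images of the faces that omit $f$ vertices share a point. That theorem suggested our lemma, which we prove directly from Brouwer's theorem. Keeping the first unrefuted candidate is Gold's identification by enumeration [13]. The lower bounds combine resisting oracles [14] with staged constructions of a bad execution, as in [13, 15].

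## 3 Multi-Agent Optimization with Scalar Arguments

Both of our algorithms communicate by *posting*. An agent posts at most one value under each label, and the agents record these values. We need three properties.

1. Each post of a non-faulty agent is eventually recorded by all non-faulty agents.
2. If a non-faulty agent records a value for a given sender and label, then all non-faulty agents eventually record that value, and none records another.
3. A value recorded for a non-Byzantine sender was posted by that sender.

Under crashes, forwarding each post on first receipt ensures these properties for all $f<n$. Under Byzantine faults, Bracha's reliable broadcast [16] ensures them for $n>3f$. Thus each non-faulty agent's record for a label becomes *final* after finite time, and all these final records agree.

### 3.1 Algorithm 1: Bisection with Late Gradients

Let $\psi(u)=u/(1-|u|)$, an increasing bijection from $(-1,1)$ to $\mathbb R$. The labels are the open intervals obtained from $(-1,1)$ by repeated halving. For such an interval $I$, let $p_I$ be the image of its midpoint under $\psi$.

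An agent computes the *score* of $I$ from its $n$ records under $I$, using $0$ for missing values. Under crashes, the score is their sum. Under Byzantine faults, it is the average of the $(f+1)$-th smallest and the $(f+1)$-th largest.

---

**Algorithm 1** for agent $j$ at iteration $t$:

**Step 1:** Set $I=(-1,1)$. While $j$ has already posted under $I$, replace $I$ by its left half if the current score of $I$ is positive, and by its right half otherwise.

**Step 2:** Post $h_j'(p_I)$ under $I$.

**Step 3:** Set $x_j[t]=p_I$.

---

Step 1 terminates because $j$ has made finitely many posts. It restarts from the top in every iteration, so a late gradient can reverse an earlier decision.

### 3.2 Correctness of Algorithm 1

Let $I_0=(-1,1)$, and let $I_{k+1}$ be the half of $I_k$ selected by the final score of $I_k$.

**Lemma 1.** *For each $k$, every non-faulty agent posts under $I_k$, and all but finitely many of its estimates lie in $\psi(I_k)$.*

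*Proof.* We use induction on $k$. After finite time, the agent has posted under $I_0,\dots,I_{k-1}$ and its records for these labels are final. Every later run of Step 1 reaches $I_k$. The agent then posts under $I_k$ if it has not yet done so, and Step 1 always ends in a subinterval of $I_k$. ∎

**Lemma 2.** *Let $W$ be a compact connected weight set that gives zero weight to Byzantine agents. Suppose that, for each $k$, the final score of $I_k$ equals $\sum_iw_ih_i'(p_{I_k})$ for some $w\in W$. Then all non-faulty estimates converge to one point of $Y(W)$.*

*Proof.* If the right half were always selected, then $p_{I_k}\to+\infty$. By (1), the scores would become positive, which is a contradiction. Similarly, the left half is not always selected.

So for large $k$ we have $\psi(I_k)=(a_k,b_k)$, where $a_k$ is a point with non-positive final score and $b_k$ is a point with positive final score. Both endpoints converge to one point $\tilde x$. By Lemma 1, so do the estimates.

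By compactness of $W$ and continuity of the derivatives, there are $w,w'\in W$ with

$$\sum_iw_ih_i'(\tilde x)\ \le\ 0\ \le\ \sum_iw_i'h_i'(\tilde x).$$

Since $W$ is connected, this sum vanishes for some vector in $W$. ∎

**Theorem 1.** *For $d=1$ and any $f<n$, Algorithm 1 solves Problem 1.*

*Proof.* By Lemma 1, the final score of $I_k$ is $\sum_{i\in S}h_i'(p_{I_k})$ for some $S\supseteq\mathcal N$. The weight set of Problem 1 is compact and convex, and contains the indicator vector of $S$. Lemma 2 applies. ∎

Without faults, convergence is linear. Call a period a *round* if every agent iterates in it and all earlier messages are delivered. The induction in Lemma 1 then advances one level every two rounds, so the error after $r$ rounds is $O(2^{-r/2})$.

**Theorem 2.** *For $d=1$, Byzantine faults and $n>3f$, Algorithm 1 solves Problem 2 with $\gamma=|\mathcal N|-f$ and $\beta=1/(2\gamma)$.*

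*Proof.* Since $|\mathcal N|>2f$, we have $1/|\mathcal N|\ge\beta$. Hence the compact set $W$ is star-shaped about the uniform vector on $\mathcal N$, and is connected.

Let $u$ and $v$ be the $(f+1)$-th smallest and largest entries of the final record for $I_k$. By Lemma 1, each non-faulty entry is the true derivative. At least $\gamma$ non-faulty entries are at most $v$, and at least one is at most $u$. Put weight $1/(2\gamma)$ on each of $\gamma$ entries of the first kind, and an additional $1/2$ on an entry of the second kind.

This gives $w\in W$ with $\sum_iw_ih_i'(p_{I_k})\le(u+v)/2$. By symmetry, some vector in $W$ gives the reverse inequality. By connectedness, some vector gives equality. Lemma 2 applies. ∎

Neither theorem uses boundedness or Lipschitz continuity of the derivatives.

## 4 Multi-Agent Optimization with Vector Arguments

Fix $1\le\gamma\le n-df$. For $S\subseteq\mathcal V$, let $U(S)$ be the set of $w\in[0,1]^n$ that vanish outside $S$, have at least $\gamma$ entries equal to $1$, and have at most $\gamma+d$ non-zero entries. After normalization, each such vector is feasible for Problem 2 with $\beta=1/(\gamma+d)$.

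A tuple $(g_i)_{i\in S}$ of vectors in $\mathbb R^d$ is *balanced* if $\sum_iw_ig_i=0$ for some $w\in U(S)$. Since $U(S)$ is compact, the balanced tuples form a closed set.

### 4.1 Robust Points and Central Points

**Definition 1.** Let $|S|\ge n-f$.

- A point $x$ is *robust* for $S$ if every tuple sufficiently close to $(\nabla h_i(x))_{i\in S}$ is balanced.
- A point $x$ is *central* for $S$ if $(\nabla h_i(x))_{i\in A}$ is balanced for every $A\subseteq S$ with $|A|=n-f$.

Finitely many evaluations certify a robust point, after which crashes do not matter. A central point can be approached whichever agents survive. We will show that one of the two always exists. The following lemma, proved in Appendix A, limits the number of non-zero weights.

**Lemma 3.** *Let $K\subset\mathbb R^d$ be a cube, and let $u:K\to[0,1]^S$ be continuous, with at least $\gamma$ entries equal to $1$ at each point. Then there is a continuous $w:K\to U(S)$ such that $w_i(x)=0$ whenever $u_i(x)=0$.*

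**Lemma 4.** *Every $S$ with $|S|\ge n-f$ has a robust point or a central point.*

*Proof.* Suppose that $S$ has neither. By (1), choose $K=[-\rho,\rho]^d$ so that $\langle\nabla h_i(x),x\rangle>0$ on $\partial K$ for all $i$. We will build a continuous vector field on $K$ that has no zero and satisfies the same boundary inequality.

Let $r=|S|-(n-f)$. Then $0\le r\le f$ and

$$|S|-dr=n-f-(d-1)r\ \ge\ n-df\ \ge\ \gamma.\tag{2}$$

For $D\subseteq S$ with $|D|=r$, define the continuous function

$$\delta_D(x)=\min_{w\in U(S\setminus D)}\Big\|\sum_iw_i\nabla h_i(x)\Big\|.$$

No point is central, so $\max_D\delta_D\ge\eta$ on $K$ for some $\eta>0$. Let $\epsilon=\eta/(2n)$. Triangulate $K$ so finely that each $\nabla h_i$ varies by less than $\epsilon$ on each simplex. For each vertex $v$, choose $D_v$ with $\delta_{D_v}(v)\ge\eta$.

*The weights.* Let $\Sigma$ be the union of the simplices of dimension at most $d-1$. It contains $\partial K$. Let $\lambda_v(x)$ be the barycentric coordinate of $x$ at the vertex $v$. For $x\in\Sigma$ and $i\in S$, put

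$$u_i(x)=1-\frac{\max\{\lambda_v(x):i\in D_v\}}{\max_v\lambda_v(x)},$$

where an empty maximum is $0$. At most $d$ vertices have $\lambda_v(x)>0$. By (2), at least $\gamma$ entries of $u(x)$ therefore equal $1$. If $v$ maximizes $\lambda_v(x)$, then $u(x)$ vanishes on $D_v$.

Extend $u$ to each $d$-simplex $\sigma$, with barycenter $c_\sigma$, by

$$u\big((1-s)y+sc_\sigma\big)=(1-s)u(y)+s\mathbf 1,\qquad y\in\partial\sigma,\ s\in[0,1].$$

The extension is continuous and still has $\gamma$ entries equal to $1$. Let $w:K\to U(S)$ be given by Lemma 3.

*The field.* On $\Sigma$, define $\Phi(y)=\sum_iw_i(y)\nabla h_i(y)$. Fix a $d$-simplex $\sigma$. Since $c_\sigma$ is not robust, there is an unbalanced tuple $g^\sigma$ with $\|g_i^\sigma-\nabla h_i(c_\sigma)\|<\epsilon$ for all $i\in S$. Consider the homotopy

$$\Phi_s(y)=\sum_iw_i(y)\big((1-s)\nabla h_i(y)+sg_i^\sigma\big),\qquad y\in\partial\sigma,\ s\in[0,1].$$

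Let $v$ maximize $\lambda_v(y)$. Then $v$ is a vertex of $\sigma$, and $w(y)\in U(S\setminus D_v)$. Each vector in parentheses is at distance less than $2\epsilon$ from $\nabla h_i(v)$. Hence

$$\|\Phi_s(y)\|>\delta_{D_v}(v)-2n\epsilon\ge0.$$

The map $\Phi_1$ extends to $\sigma$ as $x\mapsto\sum_iw_i(x)g_i^\sigma$, which has no zero because $g^\sigma$ is unbalanced. Running the homotopy on a collar of $\partial\sigma$ therefore extends $\Phi=\Phi_0$ to $\sigma$ without zeros.

These extensions give a continuous map $\Phi:K\to\mathbb R^d\setminus\{0\}$ with $\langle\Phi(x),x\rangle>0$ on $\partial K$. By Brouwer's theorem, the map $x\mapsto-\rho\,\Phi(x)/\|\Phi(x)\|_\infty$ has a fixed point. That point lies on $\partial K$ and satisfies $\langle\Phi(x),x\rangle<0$, which is a contradiction. ∎

### 4.2 Algorithm 2

A *cell* is a cube $2^{-k}(z+[0,1]^d)$ with integer $k\ge0$ and $z\in\mathbb Z^d$. Halving its sides gives its $2^d$ *children*. Fix an enumeration $Q_1,Q_2,\dots$ of all cells. A *chain* is a sequence of cells, each a child of its predecessor. Chains of equal length are ordered lexicographically by index.

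Let $c_Q$ be the center of $Q$. Let $E_i(Q)$ be the closed ball of radius $L\operatorname{diam}Q$ about $\nabla h_i(c_Q)$. It contains $\nabla h_i(x)$ for every $x\in Q$. Considering only senders whose values it has recorded under $Q$, an agent calls $Q$

- *accepted* if, for some set $S$ of senders, every tuple in $\prod_{i\in S}E_i(Q)$ is balanced;
- *rejected* if, for some set $A$ of $n-f$ senders, no tuple in $\prod_{i\in A}E_i(Q)$ is balanced.

Both properties persist as records grow. At any time, only finitely many cells are rejected.

---

**Algorithm 2** for agent $j$ at iteration $t$:

**Step 1:** Post $\nabla h_j(c_{Q_t})$ under $Q_t$.

**Step 2:** If some cell is accepted, set $x_j[t]$ to the center of the accepted cell of least index.

**Step 3:** Otherwise, take the first chain of length $t$ with no rejected cell, and set $x_j[t]$ to the center of its last cell.

---

### 4.3 Correctness of Algorithm 2

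The next lemma is a form of König's lemma, and is proved in Appendix B.

**Lemma 5.** *Let $\mathcal R_t$, $t\ge t_0$, be an increasing sequence of finite sets of cells, with union $\mathcal R$. Suppose that some infinite chain avoids $\mathcal R$. Let $y_t$ be the center of the last cell of the first chain of length $t$ that avoids $\mathcal R_t$. Then $y_t$ converges to the common point of an infinite chain that avoids $\mathcal R$ and depends only on $\mathcal R$.*

**Theorem 3.** *If $1\le\gamma\le n-df$, then Algorithm 2 solves Problem 2 with $\beta=1/(\gamma+d)$.*

*Proof.* The final records determine which cells are eventually accepted or rejected, in the same way for all non-faulty agents.

**Case (i): Some cell is eventually accepted.** Let $Q$ be the one of least index. From some time on, every non-faulty estimate equals $c_Q$. The true gradients at $c_Q$ lie in the balls $E_i(Q)$, so $c_Q\in Y(U(\mathcal V))$.

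**Case (ii): No cell is ever accepted.** Every agent in $\mathcal N$ posts under every cell. A small enough cell containing a robust point for $\mathcal N$ would therefore be accepted. By Lemma 4, $\mathcal N$ has a central point $x$.

Faulty agents make finitely many posts. So every sufficiently small cell containing $x$ has posts only from $\mathcal N$, and centrality prevents its rejection. Thus some infinite chain contains no cell that is ever rejected.

By Lemma 5, all non-faulty estimates converge to the common point $\tilde x$ of one such chain. Fix $A\subseteq\mathcal N$ with $|A|=n-f$. For each cell $Q$ of the chain, $\prod_{i\in A}E_i(Q)$ contains a balanced tuple. These tuples converge to $(\nabla h_i(\tilde x))_{i\in A}$, which is therefore balanced. Hence $\tilde x\in Y(U(\mathcal V))$. ∎

## 5 Impossibility Results

A *schedule* is an infinite sequence of agents. At each step, the named agent performs an iteration in which it receives all messages sent to it so far. The agents named finitely often are the crashed ones.

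Theorems 4 and 5 hold for a wider class of algorithms. A *general algorithm* may toss coins. In each iteration, an agent may also ask one arbitrary integer-valued question about its own cost. All operations are assumed measurable. For each fixed schedule and fixed costs, the algorithm must succeed with probability one.

This class covers agents that know their costs completely and send finite bit strings. Indeed, a single question can return the outgoing messages together with a rational point within $1/t$ of the estimate.

### 5.1 Random Cost Functions

Let $q(x)=\sqrt{1+\|x\|^2}$, and let $e_1,\dots,e_d$ be the standard basis. Let $B$ range over the open balls with rational center and radius, and let $2B$ be the concentric ball of twice the radius. Fix a smooth function $\chi_B$ that equals $1$ on $B$ and has compact support in $2B$. Define

$$H_j(x)=q(x-e_j)+\sum_B\epsilon_B\,\chi_B(x)\,\langle\xi_{B,j},x\rangle,\qquad j=1,\dots,d.$$

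**Lemma 6.** *There are constants $\epsilon_B>0$ such that, for all choices of $\xi_{B,j}\in[-1,1]^d$, each $H_j$ is admissible and, at every $x$, the space*

$$\Big\{a\in\mathbb R^d:\ \sum_ja_j\nabla H_j(x)=0\Big\}$$

*has dimension at most one.*

The proof is in Appendix C. From now on, the $\xi_{B,j}$ are independent and uniform on $[-1,1]^d$. We write $\Xi_B$ for the matrix with columns $\xi_{B,1},\dots,\xi_{B,d}$. Each agent is assigned a *type* $j\in\{1,\dots,d\}$ and receives the cost $H_j$. Probabilities are over the costs and the coins.

**Lemma 7.** *Fix a general algorithm and a schedule. Almost surely, $\nabla H_1(x),\dots,\nabla H_d(x)$ are linearly independent at every point $x$ at which some agent evaluates its cost.*

*Proof.* Consider the first evaluation at a point $x$, say at step $t$. There are a ball $B$ and a finite integer string $s$ such that $x\in B$, all earlier evaluations are outside $2B$, and $s$ lists the integer answers received before this evaluation.

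Fix $(t,B,s)$, the coins, and all coefficients except $\Xi_B$. Evaluations outside $2B$ do not depend on $\Xi_B$. So all values of $\Xi_B$ consistent with $(t,B,s)$ give the same history, and hence the same $x$. The gradient matrix at $x$ is $M+\epsilon_B\Xi_B$ for a fixed matrix $M$. It is singular only for a null set of $\Xi_B$. There are countably many triples $(t,B,s)$, which proves the lemma. ∎

The next lemma shows that, on these costs, the information left by crashed agents of one type cannot be used.

**Lemma 8.** *Suppose that a general algorithm weakly solves Problem 1 or Problem 2. Fix a schedule whose faulty agents all have one type $j$, and fix $i\in\mathcal N$. Let $W$ be the problem's weight set, and let*

$$W^0=\{w\in W:\ w_k=0\text{ for all }k\in\mathcal F\}.$$

*Almost surely, the estimates of agent $i$ have an accumulation point in $Y(W^0)$.*

*Proof.* The estimates are almost surely bounded. Let $\tilde x$ be their lexicographically least accumulation point. Then $\tilde x\in Y(W)$, so

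$$\Lambda=\operatorname{span}\{\nabla H_1(\tilde x),\dots,\nabla H_d(\tilde x)\}$$

is a proper subspace of $\mathbb R^d$. By Lemma 7, $\tilde x$ is almost surely not an evaluation point.

Choose $T$ so that no faulty agent moves after step $T$. Suppose that $\tilde x\notin Y(W^0)$ with positive probability. By countability, there are $B$ and $s$ for which the following event $\mathcal E$ has positive probability:

- $\tilde x\in B\cap Y(W)$ and $\tilde x\notin Y(W^0)$;
- the first $T$ steps evaluate only outside $2B$, and receive the integer answers $s$.

Replace $\Xi_B$ by an independent copy $\Xi'_B$, keeping the coins and all other coefficients. This gives costs $H'_1,\dots,H'_d$ and a corresponding event $\mathcal E'$. Given the retained variables, $\mathcal E$ and $\mathcal E'$ are independent and equally likely. Hence $\Pr(\mathcal E\cap\mathcal E')\ge\Pr(\mathcal E)^2>0$.

Now consider the hybrid instance in which the faulty agents hold $H'_j$ and the others keep their original costs. On $\mathcal E\cap\mathcal E'$, the original and primed runs agree for $T$ steps. Each agent thus gets the same answers from either version of its cost, so the hybrid run also agrees with them for $T$ steps. Only non-faulty agents move afterwards, so the hybrid run and the original run coincide forever.

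The hybrid costs are admissible and independent of the coins. So, almost surely on $\mathcal E\cap\mathcal E'$, correctness gives a vector $w\in W$ with

$$\sum_{k\in\mathcal N}w_k\nabla h_k(\tilde x)+\Big(\sum_{k\in\mathcal F}w_k\Big)\nabla H'_j(\tilde x)=0.$$

The coefficient in parentheses is positive, because $\tilde x\notin Y(W^0)$. Thus $\nabla H'_j(\tilde x)\in\Lambda$, and

$$\epsilon_B(\xi'_{B,j}-\xi_{B,j})=\nabla H'_j(\tilde x)-\nabla H_j(\tilde x)\in\Lambda.$$

But $\xi'_{B,j}$ has a density and is independent of $(\xi_{B,j},\Lambda)$. This event has probability zero, which is a contradiction. ∎

**Lemma 9.** *Take an algorithm as in Lemma 8. Let $F_1,\dots,F_m$ be sets of at most $f$ agents, each contained in one type, and let $i_l\notin F_l$. Let $Y_l$ be the set $Y(W^0)$ for $\mathcal F=F_l$. There is a fault-free schedule on which, almost surely,*

$$\liminf_{t\to\infty}Dist(x_{i_l}[t],Y_l)=0\qquad\text{for every }l.$$

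*Proof.* We build the schedule in stages. In stage $k$, let $l\equiv k\pmod m$. Name every agent once, and then cycle through the agents outside $F_l$.

If this stage continued forever, Lemma 8 would apply with $\mathcal F=F_l$. We may therefore end the stage at a deterministic time such that, with probability at least $1-2^{-k}$, agent $i_l$ has an estimate within $1/k$ of $Y_l$ during the stage.

Every agent is named in every stage, so the resulting schedule is fault-free. The claim follows from the Borel–Cantelli lemma. ∎

### 5.2 Lower Bounds for Problems 1 and 2

**Theorem 4.** *If $\beta>0$ and $\gamma>\max\{n-df,0\}$, then no general algorithm solves Problem 2.*

*Proof.* Choose disjoint, possibly empty, sets $F_1,\dots,F_d$, each of size at most $f$, that together contain $\min\{n,df\}$ agents. Give type $l$ to the agents in $F_l$. Give type $d$ to the set $G$ of remaining agents. Note that $|G|<\gamma$.

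Suppose that an algorithm solves the problem. On the schedule of Lemma 9, its limit $\tilde x$ almost surely lies in every $Y_l$. So for each $l$ there is $w^l\in W$ that vanishes on $F_l$ and satisfies $\sum_iw_i^l\nabla h_i(\tilde x)=0$.

Summing $w^l$ within types gives a probability vector $a^l$ with $\sum_ja_j^l\nabla H_j(\tilde x)=0$. By Lemma 6, all the $a^l$ equal one vector $a$. For $l<d$, the set $F_l$ is the whole of type $l$, so $a_l=0$.

Hence $w^d$ is supported on type $d$. It also vanishes on $F_d$, so it is supported on $G$. It then has fewer than $\gamma$ positive entries, which is a contradiction. ∎

Taking $\gamma=1$ and $\beta=1/n$ in Theorems 3 and 4 gives the following.

**Corollary 1.** *Convergence to a common optimum of some convex combination of the costs can be guaranteed if and only if $n>df$.*

**Theorem 5.** *For $d\ge2$, no general algorithm weakly solves Problem 1.*

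*Proof.* Give type $1$ to agent $1$ and type $2$ to the others. Apply Lemma 9 with $m=1$, $F_1=\{1\}$ and $i_1=2$. On a fault-free schedule, the estimates of agent $2$ almost surely have an accumulation point $x$ with $\nabla H_2(x)=0$.

Correctness on that schedule also requires $\nabla H_1(x)+(n-1)\nabla H_2(x)=0$. These two linear relations are independent, which contradicts Lemma 6. ∎

### 5.3 The Weakest Failure Detector for Problem 1

We return to the deterministic algorithms of Section 1. A failure detector [17] gives the agents information about the crash pattern, independently of their costs. The detector $\Diamond\mathcal P$ gives each agent a set of suspects, which from some time on equals $\mathcal F$ at every non-faulty agent. A detector is *weakest* for a problem [18] if it suffices to solve the problem and can be implemented from every detector that does.

**Theorem 6.** *For $d\ge2$, $\Diamond\mathcal P$ is the weakest failure detector for Problem 1.*

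*Proof.* **Sufficiency.** Modify Algorithm 2 so that no cell is accepted. Let $A$ be the set of currently unsuspected agents. Treat $Q$ as rejected if all agents in $A$ have values recorded under $Q$ and $0\notin\sum_{i\in A}E_i(Q)$.

Eventually $A=\mathcal N$. From then on the rejected sets increase, and no cell containing a minimizer of $\sum_{i\in\mathcal N}h_i$ is rejected. By Lemma 5, the estimates have a common limit $\tilde x$. As in Case (ii) of Theorem 3, $\sum_{i\in\mathcal N}\nabla h_i(\tilde x)=0$.

**Necessity.** Suppose that an algorithm solves Problem 1 with some detector. The agents run $n$ interleaved copies of it. In copy $j$, every agent other than $j$ uses the cost $q$. Agent $j$ uses a cost $g$ that it builds during the run, starting from $q(\cdot-e_1)$.

Before answering at its $k$-th new evaluation point $x\ne0$, agent $j$ adds a smooth, compactly supported term to $g$ so that $\nabla g(x)\notin\mathbb Rx$. This is possible since $d\ge2$. The term is chosen to vanish near $0$ and near all earlier evaluation points. Its value, gradient and Hessian are bounded in norm by $2^{-k}q(\cdot-e_1)^{-3}$.

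Since $q^{-3}I\preceq\nabla^2q\preceq I$, the final $g$ is admissible. It agrees with all answers given, and $\|\nabla g(0)\|=1/\sqrt2$. Copy $j$ is thus a legal run, and has a valid limit $\tilde x$.

*Suppose that $j$ is non-faulty.* Then $\nabla g(\tilde x)+c\nabla q(\tilde x)=0$ for some $0\le c\le n-1$. Hence $1/\sqrt2-2\|\tilde x\|\le(n-1)\|\tilde x\|$, which gives $\|\tilde x\|\ge1/(\sqrt2(n+1))$.

*Suppose that $j$ is faulty and $\tilde x\ne0$.* Agent $j$ made finitely many evaluations. Treating $\tilde x$ as one more if necessary, we obtain an admissible $g$, consistent with the run, for which $\nabla g(\tilde x)\notin\mathbb R\tilde x$. Validity requires $w\nabla g(\tilde x)+c\nabla q(\tilde x)=0$ with $c\ge1$. This is impossible, because $\nabla q(\tilde x)$ is a non-zero multiple of $\tilde x$. So $\tilde x=0$ whenever $j$ is faulty.

Let each agent suspect $j$ exactly when its estimate in copy $j$ has norm less than $1/(2(n+1))$. This implements $\Diamond\mathcal P$. ∎

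## 6 Discussion and Conclusion

On the line, two derivatives of opposite signs certify that a point is optimal for some weights, and the certificate survives small errors. In $\mathbb R^d$, such a certificate needs $d+1$ different gradients. With only $d$ different costs, an algorithm must stop relying on a group of agents that falls silent. Silencing $d$ groups in turn then removes $df$ agents from the limit. Lemma 4 shows that no more need be lost.

The lower bounds concern exact validity in the limit, and make no claim about a fixed positive tolerance. They fail if a whole cost function can be sent in one message. Theorem 4 also uses convergence to a single point, as in the problem formulation of [1]. It does not exclude estimates that approach $Y(W)$ while continuing to move, which the convergence theorems of [1] allow. Theorem 5 excludes those too.

Both algorithms keep their past posts, whereas the algorithms of [1] keep only a few numbers. Algorithm 2 is an exhaustive search, and establishes solvability only. An efficient algorithm at $n=df+1$ remains open. So does the best value of $\beta$, which lies between $1/(\gamma+d)$ and $1/\gamma$.

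## References

1. L. Su and N. H. Vaidya. Fault-tolerant multi-agent optimization: Part III. arXiv:1509.01864, 2015.
2. L. Su and N. H. Vaidya. Byzantine multi-agent optimization: Part I. arXiv:1506.04681, 2015.
3. L. Su and N. H. Vaidya. Fault-tolerant distributed optimization (Part IV): Constrained optimization with arbitrary directed networks. arXiv:1511.01821, 2015.
4. S. Liu, N. Gupta and N. H. Vaidya. Asynchronous distributed optimization with redundancy in cost functions. arXiv:2106.03998, 2021.
5. K. Mishchenko, F. Iutzeler and J. Malick. A distributed flexible delay-tolerant proximal gradient algorithm. *SIAM J. Optimization*, 2020.
6. X. Gu, K. Huang, J. Zhang and L. Huang. Fast federated learning in the presence of arbitrary device unavailability. arXiv:2106.04159, 2021.
7. I. Kuruzov and A. Murzina. Robust decentralized optimization under node failures via adaptive regularization. arXiv:2607.09939, 2026.
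8. D. Angluin, M. J. Fischer and H. Jiang. Stabilizing consensus in mobile networks. *DCOSS*, 2006.
9. M. Függer, T. Nowak and M. Schwarz. Tight bounds for asymptotic and approximate consensus. arXiv:1705.02898, 2017.
10. H. Mendes, M. Herlihy, N. H. Vaidya and V. K. Garg. Multidimensional agreement in Byzantine systems. *Distributed Computing*, 2015.
11. L. Tseng and N. H. Vaidya. Asynchronous convex consensus in the presence of crash faults. arXiv:1403.3455, 2014.
12. R. N. Karasev. A topological central point theorem. arXiv:1011.1802, 2010.
13. E. M. Gold. Language identification in the limit. *Information and Control*, 1967.
14. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
15. M. J. Fischer, N. A. Lynch and M. S. Paterson. Impossibility of distributed consensus with one faulty process. *J. ACM*, 1985.
16. G. Bracha. Asynchronous Byzantine agreement protocols. *Information and Computation*, 1987.
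17. T. D. Chandra and S. Toueg. Unreliable failure detectors for reliable distributed systems. *J. ACM*, 1996.
18. T. D. Chandra, V. Hadzilacos and S. Toueg. The weakest failure detector for solving consensus. *J. ACM*, 1996.

# Appendices

## A Proof of Lemma 3

Choose a polynomial map $z:K\to\mathbb R^S$ with $\|z-u\|_\infty<1/8$. Fix $d+2$ distinct indices $i_0,\dots,i_{d+1}$ and a constant vector $c$. These coordinates of $z+c$ can coincide somewhere on $K$ only if $(c_{i_l}-c_{i_0})_{l=1}^{d+1}$ lies in a polynomial image of $K$. That image is a null subset of $\mathbb R^{d+1}$.

After adding a suitable small $c$, we may therefore assume that $\|z-u\|_\infty<1/4$ and that no $d+2$ coordinates of $z(x)$ ever coincide.

Let $z_{(k)}(x)$ be the $k$-th largest coordinate. Put $\theta=\max\{1/2,\ z_{(\gamma+d+1)}\}$, or $\theta=1/2$ if $|S|\le\gamma+d$. We have $z_{(\gamma)}>3/4$. The $d+2$ coordinates of ranks $\gamma,\dots,\gamma+d+1$, when they exist, are not all equal. Hence $z_{(\gamma)}>\theta$ on $K$, and

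$$w_i=\min\Big\{1,\ \frac{\max\{z_i-\theta,0\}}{z_{(\gamma)}-\theta}\Big\}$$

is continuous. The $\gamma$ largest coordinates receive weight $1$, and at most $\gamma+d$ coordinates exceed $\theta$. If $u_i(x)=0$, then $z_i(x)<1/4$, so $w_i(x)=0$. ∎

## B Proof of Lemma 5

Call a cell *viable* if it starts an infinite chain that avoids $\mathcal R$. Let $P_1$ be the first viable cell, and let $P_{l+1}$ be the first viable child of $P_l$. This chain avoids $\mathcal R$ and depends only on $\mathcal R$.

Fix $k$. Let $Z$ consist of the cells that precede $P_1$ and, for each $l<k$, the children of $P_l$ that precede $P_{l+1}$. The set $Z$ is finite and contains no viable cell. By König's lemma, there is an $\ell$ such that every chain of length $\ell$ starting in $Z$ meets $\mathcal R$. There are finitely many such chains, so all of them meet $\mathcal R_t$ for large $t$.

Take such a $t\ge k+\ell$. The chain $(P_1,\dots,P_t)$ avoids $\mathcal R_t$. No chain of length $t$ that avoids $\mathcal R_t$ has a member of $Z$ among its first $k$ cells. So the first such chain begins with $P_1,\dots,P_k$, and $y_t\in P_k$. Since $k$ is arbitrary, $y_t$ converges to the common point of the $P_k$. ∎

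## C Proof of Lemma 6

We have $\nabla q(x)=x/q(x)$ and $q^{-3}I\preceq\nabla^2q\preceq I$. The differences of the vectors $x-e_j$ span a space of dimension $d-1$. So the matrix with columns $\nabla q(x-e_j)$ has rank at least $d-1$ at every $x$.

For $d\ge2$, let $\mu(x)>0$ be its $(d-1)$-th largest singular value. For $d=1$, let $\mu=1$. Define the positive continuous function

$$\tau(x)=\min\Big\{\frac{\mu(x)}{2\sqrt d},\ \min_jq(x-e_j)^{-3}\Big\}\le1.$$

Number the balls $B_1,B_2,\dots$. Each $\chi_{B_k}$ has compact support. We can therefore choose $\epsilon_{B_k}>0$ so that, for all coefficients and all $x$, the value, gradient and Hessian of the $k$-th term have norm at most $2^{-k}\tau(x)$.

The series then converges uniformly, together with its first two derivatives. We obtain

$$H_j\ge q(\cdot-e_j)-1,\qquad\|\nabla H_j\|\le2,\qquad0\preceq\nabla^2H_j\preceq2I,$$

so $H_j$ is admissible. The perturbation changes the gradient matrix by at most $\sqrt d\,\tau(x)\le\mu(x)/2$ in operator norm. Its rank thus remains at least $d-1$, and its kernel has dimension at most one. ∎
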